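# STOCHASTIC APPROXIMATION METHODS BASED ON RANKS

Claude

*Autonomous unpublished manuscript*

*We study Kiefer–Wolfowitz procedures in which one fixed rule computes each step $Y$ from the ranks of a random number $N$ of fresh observations. The rule must respond to first order to a shift of normal errors, and $Y$ and $N$ must have locally bounded moments of orders $p\ge2$ and $r$. If $r(1-1/p)\ge 3/4$, smooth and nearly normal errors can make any such procedure cycle in dimension two or more. If $r(1-1/p)<3/4$, there is a rule whose bounded paths, with suitable gains, approach the stationary points of the median for all regular error laws.*

**1. Introduction.** Suppose that an experiment can be performed at any point $x$ of the Euclidean space $E_q$, and that we seek a point at which its random result is small. The method of J. Kiefer and J. Wolfowitz ([12], 1952), extended to several dimensions by J. R. Blum ([3], 1954), uses differences of results obtained at neighbouring points. V. Fabian ([7], 1960) showed that the signs of these differences can suffice. With non-random step lengths his procedure is

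$$X_{n+1}=X_n+\frac{a_n}{c_n}Y_n, \tag{1.1}$$

$$Y_n^{(j)}=-\operatorname{sign}\big(Z^{(j)}_{n,+}-Z^{(j)}_{n,-}\big),\qquad j=1,\dots,q. \tag{1.2}$$

Here $Z^{(j)}_{n,+}$ is observed at $X_n+c_n\Delta_j$, $Z^{(j)}_{n,-}$ is observed at $X_n$, and $\Delta_j$ is the $j$-th unit vector. The experimenter need only tell which of two results is better.

(1.3) **Theorem.** (Fabian [7], Theorem (8.4) and its proof.) *Let an observation at $x$ equal $R(x)$ plus an independent error with a fixed bounded continuous density, where $R\ge0$ has bounded second derivatives. Let $c_n\to0$, $\sum a_n=\infty$, $\sum a_nc_n^2<\infty$ and $\sum a_n^2/c_n^2<\infty$. Then $R(X_n)$ converges with probability one, and on bounded paths its limit is a stationary value of $R$.*

Fabian also treats errors with a variable scale $\sigma(x)$. He then requires the density $g$ of the standardized error to satisfy $\int yg^2(y)\,dy=0$; this is his condition (8.2.7). Its role is seen by differentiating under the integral sign, say for smooth and rapidly decreasing $g$. As $c_n\to0$, the mean of $Y_n/c_n$ tends to

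$$-\frac{2\int g^2}{\sigma}\,\operatorname{grad}(R+\varkappa\sigma),\qquad \varkappa=\frac{\int yg^2}{\int g^2}.$$

Without the condition the mean motion still descends a function, though not $R$. If the shape of the errors also depends on $x$, there is no evident function to descend.

The same paper contains a second device: a line search that continues until the first observed increase. It too uses only the order of the observations, but their number is random and unbounded. The two devices together suggest our question. *Can a procedure that sees only ranks, and decides sequentially how many observations to take, dispense with assumptions on the form of the errors? How many observations does one step then cost?*

It has been known since H. Steinhaus and S. Trybuła ([20], 1959) that comparison by the sign of a difference is not transitive. M. Fey and K. A. Clarke ([8], 2012) obtained inconsistencies for a general class of rank procedures. T. Lumley and D. L. Gillen ([14], 2016) showed that a transitive two-sample test essentially compares one real characteristic. The monotone characteristics that commute with increasing changes of scale are the quantiles (C. P. Chambers [5], 2009). One therefore expects a satisfactory rank procedure to minimize a quantile. These results do not determine its cost.

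The convergence results for comparisons known to us restrict the errors. D. Morinaga and Y. Akimoto ([15], 2024) assume that the median of a difference is the difference of the medians. N. Kornilov et al. ([13], 2025) assume symmetry. E. M. Chayti, T. El Bakkali and O. Saadi ([6], 2026) use a random number of comparisons, whose probabilities are a known function of the difference of the objective values.

Quantiles have been minimized from numerical observations by A. I. Kibzun and E. L. Matveev ([11], 2012), whose samples grow to infinity, and by J. Hu, M. Song and M. C. Fu ([10], 2023), who carry an estimate of the quantile from step to step. Closest to our construction is the unbiased quantile estimate of J. H. Blanchet, P. W. Glynn and Y. Pei ([2], 2019). It uses numerical values, is not bounded, and has finite variance and finite expected cost. Its analysis rests on the remainder of order about $n^{-3/4}$ in the representation of R. R. Bahadur [1].

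We show that the exponent $3/4$ is an exact boundary for rank procedures. The following terms are defined precisely in section 2. A *rule* takes $N$ fresh observations near the current point and computes a vector $Y$ from their order. It is of *class $(p,r)$* if $\mathbf E\|Y\|^p$ and $\mathbf EN^r$ are locally bounded. It is *sensitive* if it responds to first order to a shift of normal errors. It is *convergent* if, for all regular error laws and under the gain conditions (2.3.1) and (2.3.2), the mean field of (1.1) tends to zero along almost all bounded paths.

(1.4) **Theorem.** *Let $q\ge2$, $2\le p\le\infty$ and $r>0$. A sensitive convergent rule of class $(p,r)$ exists if and only if*

$$r\Big(1-\frac1p\Big)<\frac34 .$$

Thus a sensitive convergent rule with bounded steps, such as signs, cannot have $\mathbf EN^{3/4}$ locally bounded, let alone $\mathbf EN$. Every smaller exponent is possible. With bounded expected cost, the step can have a bounded moment of any given order below four, but not of order four.

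On each side of the boundary we prove more. If $r(1-1/p)\ge3/4$, every sensitive rule can be made to imitate an arbitrary smooth vector field with compact support, while the median is prescribed independently (Theorem (4.1)). If $r(1-1/p)<3/4$, there is a rule whose mean field is a negative multiple of the gradient of any chosen quantile (Theorem (5.1)).

Section 2 contains the definitions. In section 3 we attach a score function to a rule and show that it is continuous when $r(1-1/p)\ge3/4$. Section 4 derives the imitation of vector fields from this continuity. Section 5 constructs rules below the boundary. Section 6 turns to the random sequence $X_n$ and proves Theorem (1.4). Section 7 discusses the scope of the result.

**2. Notation and assumptions.** We write $x^{(j)}$ for the components of a vector, $D$ for the gradient with respect to $x$, and $D^{(j)}$ for its components. A prime denotes differentiation with respect to $u\in(0,1)$. The norm in $L^s$ is $\|\cdot\|_s$, and $\Phi$ is the standard normal distribution function. Positive constants $C,\gamma$ may change from line to line. Throughout, $2\le p\le\infty$, $r>0$, and $\tau\in(0,1)$ is fixed.

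(2.1) **Definition.** An observation at $x$ has distribution function $F(x,\cdot)$. The family $F$ is *regular* if it is infinitely differentiable on $E_{q+1}$, the density $f=\partial F/\partial y$ is positive, and for every ball $K$ there is an integrable function $g_K$ with

$$\big(1+\|D\log f(x,y)\|^{12}\big)f(x,y)\le g_K(y)\qquad(x\in K).$$

The smooth function $Q$ defined by $F(x,Q(x))=\tau$ is its *quantile*.

No moments of the observations are required. Regularity gives $f+\|Df\|\le2g_K$ on $K$, and $\int Df\,dy=0$.

(2.2) **Definition.** A *rule* is applied at a point $x$ with a span $c\in[0,1]$, as follows.

An auxiliary random element $\xi$ is drawn first. Let $\mathscr R_i$ be generated by $\xi$ and the relative order of the observations $Z_1,\dots,Z_i$. The rule chooses an $\mathscr R_{i-1}$-measurable vector $t_i$ with $\|t_i\|\le1$. Given the past, $Z_i$ has distribution function $F(x+ct_i,\cdot)$. The rule ends at a finite stopping time $N\ge1$ of $(\mathscr R_i)$ and returns an $\mathscr R_N$-measurable vector $Y\in E_q$.

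The law of $\xi$ and the functions defining $t_i,N,Y$ do not depend on $F,x,c$. For $i>N$ we put $t_i=0$ and imagine that observation continues.

For $c=0$, the variables $U_i=F(x,Z_i)$ are independent, uniform on $(0,1)$, and independent of $\xi$. The corresponding probability $P_0$ and expectation $\mathbf E_0$ do not depend on $F$ or $x$. We require of every rule that $\mathbf E_0Y=0$.

The rule is of *class $(p,r)$* if, for every regular family and every ball $K$, the quantities $\|Y\|_p$ and $\mathbf EN^r$ are bounded over $x\in K$ and $0\le c\le1$. We put

$$M(x,c)=\mathbf EY,\qquad b(x)=\lim_{c\to0}\frac{M(x,c)}c ,$$

and call $b$, when it exists, the *mean field*. The rule is *sensitive* if $b(0)$ exists and is non-zero for each family $\Phi(y-\langle v,x\rangle)$ with $v\ne0$.

Rule (1.2) is sensitive and belongs to every class. The definition also admits majority votes, random directions, rank-weighted sums of bounded perturbations, and sequential rank tests.

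(2.3) **Assumption.** In (1.1), $X_1$ is non-random, and $Y_n$ is obtained by applying one fixed rule at $X_n$ with span $c_n$, using fresh observations and a fresh $\xi$. The numbers $a_n>0$ and $0<c_n\le1$ satisfy

$$c_n\to0,\qquad\sum a_n=\infty,\qquad\sum a_n^2/c_n^2<\infty. \tag{2.3.1}$$

We shall sometimes require in addition that

$$\sum a_nc_n^4<\infty. \tag{2.3.2}$$

A rule is *convergent* if the following holds for every regular family. The mean field exists, and for every $X_1$ and all gains satisfying (2.3.1) and (2.3.2), we have $b(X_n)\to0$ almost surely on $\{\sup\|X_n\|<\infty\}$.

(2.4) **Two inequalities.** For martingale differences $d_i$, Burkholder's inequality ([4], Theorem 21.1) gives

$$\mathbf E\max_{j\le k}\Big|\sum_{i\le j}d_i\Big|^{12}\le C\,\mathbf E\Big(\sum_{i\le k}\mathbf E(d_i^2\mid\mathscr F_{i-1})\Big)^6+C\sum_{i\le k}\mathbf E|d_i|^{12}. \tag{2.4.1}$$

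In particular $\|\sum_{i\le k}d_i\|_{12}\le C\sqrt k\max_i\|d_i\|_{12}$. We apply these bounds to vectors componentwise.

By Hoeffding's inequality [9], the number of successes in $k$ draws, with or without replacement, deviates from its mean by at least $t$ in a given direction with probability at most $\exp(-2t^2/k)$.

**3. The score function of a rule.** Let $L_0$ be the space of functions in $L^{12}(0,1)$ with integral zero. For a regular family put

$$\psi_x(u)=D\log f(x,y)\qquad\text{at the }y\text{ for which }F(x,y)=u.$$

The components of $\psi_x$ belong to $L_0$.

(3.1) **Theorem.** *Let a rule be of class $(p,r)$ with $r(1-1/p)\ge3/4$. There is a bounded linear map $\mathbf T$ from $L_0$ to the $q\times q$ matrices with the following properties.*

(i) *For every regular family, $M(x,c)/c$ converges as $c\to0$, uniformly on balls, to the continuous field*

$$b(x)=\sum_{j=1}^q\mathbf T(\psi_x^{(j)})\,\Delta_j. \tag{3.1.1}$$

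(ii) *There is a continuous matrix function $\varphi$ on $(0,1)$ such that $\mathbf T\psi=\int_0^1\varphi\psi\,du$ for every bounded $\psi\in L_0$ with compact support in $(0,1)$.*

Remark. We may decrease $r$, so in this section we assume $r(1-1/p)=3/4$. Then $3/4\le r\le3/2$. Put

$$\theta=1-\frac1p-\frac1{12},\qquad\text{so that}\qquad r\theta=\frac{9-r}{12}\ge\frac58. \tag{3.1.2}$$

The index $k$ runs through $1,2,4,8,\dots$. We write

$$\tilde Y_k=Y\,1\{k/2<N\le k\},\qquad N_k=\min(N,k).$$

(3.2) **Lemma.** *Assertion* (i) *holds with the bounded map*

$$\mathbf T\psi=\sum_k\mathbf E_0\Big[\tilde Y_k\Big(\sum_{i\le k}t_i\psi(U_i)\Big)^{\!\top}\Big]. \tag{3.2.1}$$

Proof. Let $x$ range over a ball, and let $K$ be the concentric ball whose radius is larger by one. Given $\xi$, the vector $(Z_1,\dots,Z_k)$ has density $\prod_{i\le k}f(x+ct_i,z_i)$, where $t_i$ is a function of $\xi,z_1,\dots,z_{i-1}$ alone. This density and its derivative in $c$ are bounded by $k\prod 2g_K(z_i)$. The maximum of $\|\tilde Y_k\|$ over the $k!$ orders is at most $k!\,\mathbf E_0(\|\tilde Y_k\|\mid\xi)$, which is integrable.

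By dominated convergence, $\mathbf E\tilde Y_k$ therefore has the derivative

$$\frac{\partial}{\partial c}\mathbf E\tilde Y_k=\mathbf E\tilde Y_kS_k,\qquad S_k=\sum_{i\le k}\langle t_i,D\log f(x+ct_i,Z_i)\rangle,$$

and this derivative is continuous in $(x,c)$.

The terms of $S_k$ are martingale differences bounded in $L^{12}$, so $\|S_k\|_{12}\le C\sqrt k$. Hölder's inequality and (3.1.2) give

$$\|\mathbf E\tilde Y_kS_k\|\le\|Y\|_p\,P(N>k/2)^\theta\,\|S_k\|_{12}\le Ck^{-1/8}.$$

The series $M=\sum_k\mathbf E\tilde Y_k$ can thus be differentiated term by term, and $\partial M/\partial c$ is continuous in $(x,c)$. The same estimate bounds the $k$-th term of (3.2.1) by $Ck^{-1/8}\|\psi\|_{12}$. Since $M(x,0)=0$, evaluating the derivative at $c=0$ proves the lemma. ∎

The next lemma is a Wald-type inequality for ranks. Its first term involves the number of observations actually taken.

(3.3) **Lemma.** *Let $\varrho_1,\dots,\varrho_{2k}$ be the ranks of $U_1,\dots,U_{2k}$. Let $v(1),\dots,v(2k)$ be numbers with sum zero, and put $|v|_s^s=\frac1{2k}\sum_j|v(j)|^s$. Then*

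$$\mathbf E_0\Big\|\sum_{i\le k}t_iv(\varrho_i)\Big\|^{12}\le C\big(|v|_2^{12}\,\mathbf E_0N_k^6+k\,|v|_{12}^{12}\big).$$

Proof. Let $\mathscr G_i$ be generated by $\xi,\varrho_1,\dots,\varrho_i$. It contains $\mathscr R_i$, so $t_i$ and the event $\{i\le N_k\}$ are $\mathscr G_{i-1}$-measurable. Put

$$\mu_i=\mathbf E_0(v(\varrho_i)\mid\mathscr G_{i-1}),\qquad d_i=v(\varrho_i)-\mu_i .$$

Given $\mathscr G_{i-1}$, the rank $\varrho_i$ is uniform on the $2k-i+1$ unused values. Hence, for $i\le k$ and $s=2,12$,

$$\mu_1=0,\qquad\mu_{i+1}=\mu_i-\frac{d_i}{2k-i},\qquad\mathbf E_0(|d_i|^s\mid\mathscr G_{i-1})\le C|v|_s^s .$$

Since $t_i=0$ for $i>N$, it follows that

$$\Big\|\sum_{i\le k}t_iv(\varrho_i)\Big\|\le\Big\|\sum_{i\le N_k}t_id_i\Big\|+\max_{j\le N_k}\Big|\sum_{i<j}\frac{k}{2k-i}\,d_i\Big|.$$

Both sums are martingale transforms of $(d_i)$, stopped at $N_k$, with coefficients bounded by one. Their conditional variances add up to at most $C|v|_2^2N_k$. Now apply (2.4.1). ∎

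(3.4) Proof of Theorem (3.1). Only (ii) remains. Let

$$\beta_j(u)=2k\binom{2k-1}{j-1}u^{j-1}(1-u)^{2k-j}$$

be the density of the $j$-th of $2k$ uniform order statistics. Put $v_u(j)=\beta_j(u)-1$. Then $\sum_jv_u(j)=0$ and $|v_u|_1\le2$. Define the matrix polynomial

$$\varphi_k(u)=\mathbf E_0\Big[\tilde Y_k\Big(\sum_{i\le k}t_iv_u(\varrho_i)\Big)^{\!\top}\Big].$$

The order statistics are independent of $\xi$ and the ranks. For $\psi\in L_0$, the conditional mean of $\psi(U_i)$ given $\xi$ and the ranks is therefore $\int\psi(u)v_u(\varrho_i)\,du$. Consequently

$$\mathbf T\psi=\sum_k\int_0^1\varphi_k\psi\,du .$$

It suffices to show that $\sum_k\varphi_k$ converges uniformly on every compact interval $J\subset(0,1)$.

For $u\in J$, the largest binomial probability is $O(k^{-1/2})$, so $\max_j|v_u(j)|\le C\sqrt k$. Together with $|v_u|_1\le2$, this gives

$$|v_u|_2^{12}\le Ck^3,\qquad|v_u|_{12}^{12}\le Ck^{11/2}.$$

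Write $P_k=P_0(k/2<N\le k)$. By Hölder's inequality, Lemma (3.3) and (3.1.2),

$$\begin{aligned}\sup_J\|\varphi_k\|&\le C\|\tilde Y_k\|_p\,P_k^\theta\,\big(k^3\mathbf E_0N_k^6+k^{13/2}\big)^{1/12}\\&=C\|\tilde Y_k\|_p\,(k^rP_k)^\theta\,\big(k^{r-6}\mathbf E_0N_k^6+k^{r-5/2}\big)^{1/12}.\end{aligned}$$

The sequence $\|\tilde Y_k\|_p$ belongs to $\ell^p$. Since $k$ runs through powers of two,

$$\sum_kk^rP_k\le2^r\mathbf E_0N^r,\qquad\sum_kk^{r-6}N_k^6\le CN^r,\qquad\sum_kk^{r-5/2}<\infty .$$

As $1/p+\theta+1/12=1$, Hölder's inequality for series gives $\sum_k\sup_J\|\varphi_k\|<\infty$. ∎

**4. Families with a prescribed mean field.** Throughout this section the rule is sensitive and of class $(p,r)$ with $r(1-1/p)\ge3/4$.

(4.1) **Theorem.** *Let $v$ be a smooth vector field on $E_q$ with compact support. Let $R$ be a smooth bounded function with bounded gradient. For all sufficiently small $\varepsilon>0$ there is a regular family such that*

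$$f(x,y)=(1+O(\varepsilon))\frac{e^{-y^2/2}}{\sqrt{2\pi}},\qquad Q(x)=\Phi^{-1}\big(\tau+\varepsilon^2R(x)\big),$$

$$b(x)=\varepsilon^2\big(v(x)+O(\varepsilon)\big),$$

*uniformly in $x$ and $y$.*

Remark. No relation between $v$ and $R$ is assumed. For example, $v$ may equal $+DR$ on a large ball.

Let $\mathscr C$ be the space of smooth functions with compact support in $(0,1)$. Let $\mathscr C_0$ consist of those that vanish near $\tau$. Define

$$L(h)=-\mathbf T(h')=-\int_0^1\varphi h'\,du,\qquad B(g,h)=L(gh'-hg'),\qquad\mathscr M=L(\mathscr C).$$

Then $B$ is a skew bilinear map with values in the linear space of matrices $\mathscr M$.

Put $A=\mathbf T(\Phi^{-1})$. By (3.1.1), sensitivity means that $A$ is non-singular. The derivatives of functions in $\mathscr C$ are dense in $L_0$, and $\mathscr M$ is closed because it has finite dimension. Hence $A\in\mathscr M$.

(4.2) **Lemma.** *Let $V$ be a subspace of finite codimension in $\mathscr C_0$. Every matrix in $\mathscr M$ equals $B(g,h)$ for some $g,h\in V$.*

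Proof. We first show that the matrices $B(g,h)$ with $g,h\in V$ span $\mathscr M$. Otherwise some linear functional $\Lambda$ on matrices annihilates all of them but does not annihilate $\mathscr M$. Then the function $\Lambda\varphi$ is not constant.

Let $d$ be the codimension of $V$. Since $\Lambda\varphi$ is *continuous*, there are $d+1$ disjoint open intervals, none containing $\tau$, on each of which it is not constant. Each interval supports some $h\in\mathscr C_0$ with $\Lambda L(h)\ne0$. If $\chi_0$ is supported in the same interval and equals one on the support of $h$, then

$$4h=(\chi_0+h)^2-(\chi_0-h)^2.$$

So the interval supports some $\chi\in\mathscr C_0$ for which

$$\Lambda B(\chi,u\chi)=\Lambda L(\chi^2)\ne0 .$$

The $d+1$ pairs $\chi,u\chi$ have disjoint supports. They span a space of dimension $2d+2$ on which the skew form $\Lambda B$ is non-degenerate. A subspace on which this form vanishes has dimension at most $d+1$. But the form vanishes on the intersection with $V$, whose dimension is at least $d+2$. This contradiction proves the spanning property, for every $V$ of finite codimension.

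Now choose pairs $g_i,h_i\in V$ successively. Take each pair in the subspace of those $w\in V$ for which $B(w,g_l)=B(w,h_l)=0$ for all $l<i$. This subspace has finite codimension. We can therefore choose $B(g_i,h_i)$ linearly independent of the preceding matrices until a basis of $\mathscr M$ is obtained. The lemma follows from

$$B\Big(\sum_i\alpha_ig_i,\sum_ih_i\Big)=\sum_i\alpha_iB(g_i,h_i).\qquad∎$$

(4.3) Proof of Theorem (4.1). We cancel the first-order effect of a perturbation and keep an area term of second order, as in the commutator constructions of control theory.

Applying Lemma (4.2) $q$ times, choose $g_1,h_1,\dots,g_q,h_q\in\mathscr C_0$ such that

$$L(g_j)=L(h_j)=0,\qquad B(g_j,h_j)=A,$$

and such that $B$ vanishes between functions with different indices. Put $e=g_1h_1'-h_1g_1'$, so that $e\in\mathscr C_0$ and $L(e)=A$. The lemma also shows that $L(\mathscr C_0)=\mathscr M$. Hence there is $e_0\in\mathscr C$ with $e_0(\tau)=1$ and $L(e_0)=0$.

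Let $s=A^{-1}v$. Let $z$ be a smooth field with compact support such that $z(x)=x$ near the support of $v$. Define

$$w(x,u)=\sum_j\big(s^{(j)}(x)g_j(u)+z^{(j)}(x)h_j(u)\big),$$

$$H(x,u)=u+\varepsilon w+\varepsilon^2\Big(\tfrac12ww'+\tfrac12\langle s,z\rangle e+Re_0\Big).$$

We have $H'=1+O(\varepsilon)$, and $H=u$ for $u$ outside a fixed compact subinterval of $(0,1)$. For small $\varepsilon$, the equation

$$H(x,F(x,y))=\Phi(y)$$

defines a smooth family of distribution functions. Its density is the normal density divided by $H'(x,F(x,y))$. Since $H(x,\tau)=\tau+\varepsilon^2R(x)$, its quantile is as stated.

From $DF=-DH/H'$ we get $\psi_x=-(DH/H')'$. This is bounded, so the family is regular. By (3.1.1),

$$b(x)=\sum_iL\Big(\frac{D^{(i)}H}{H'}\Big)\Delta_i. \tag{4.3.1}$$

Write $w_i=D^{(i)}w$. Expansion in $\varepsilon$ gives

$$\frac{D^{(i)}H}{H'}=\varepsilon w_i+\varepsilon^2\Big(\tfrac12(ww_i'-w_iw')+\tfrac12D^{(i)}\langle s,z\rangle\,e+D^{(i)}R\;e_0\Big)+\varepsilon^3\omega_i .$$

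The functions $\omega_i(x,\cdot)$ have a common compact support and uniformly bounded derivatives in $u$, so $L(\omega_i)=O(1)$. Also $L(w_i)=0$. The image under $L$ of the coefficient of $\varepsilon^2$ is

$$\tfrac12\sum_j\big(s^{(j)}D^{(i)}z^{(j)}-z^{(j)}D^{(i)}s^{(j)}\big)A+\tfrac12D^{(i)}\langle s,z\rangle A=\sum_js^{(j)}D^{(i)}z^{(j)}A=s^{(i)}A .$$

Substitution in (4.3.1) yields $b=\varepsilon^2As+O(\varepsilon^3)=\varepsilon^2v+O(\varepsilon^3)$. ∎

**5. A rule that follows a quantile.**

(5.1) **Theorem.** *Let $r(1-1/p)<3/4$. There is a rule of class $(p,r)$ such that, for every regular family and uniformly for $x$ in any ball,*

$$M(x,c)=-c\,f(x,Q(x))\,DQ(x)+O(c^3). \tag{5.1.1}$$

*In particular the rule is sensitive. The law of $N$ and the bound for $\|Y\|_p$ do not depend on the family, on $x$ or on $c$.*

(5.2) **The construction.** We take differences of two-sample quantile test statistics at successive sample sizes and select one difference at random, as in [17] and [2]. To make the differences uniformly small, we replace a sum by a complex product of the kind used by R. Salem and A. Zygmund [19].

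Choose $\lambda>r$ and $s<3/4$ with $\lambda(1-1/p)<s$. In this section $k$ runs through $2,4,8,\dots$.

For $1\le i\le k$, let $J_i$ be the rank of $i$ in a uniformly chosen subset of $\{1,\dots,k\}$ that has $k/2$ elements and contains $i$. Define the numbers

$$d_k(i)=1\{i\le\tau k\}-P(J_i\le\tau k/2).$$

The variable $J_i-1$ is hypergeometric with $k/2-1$ draws, and $i/2\le\mathbf EJ_i\le(i+1)/2$. Hoeffding's inequality gives

$$|d_k(i)|\le\exp\Big(-\frac{(|i-\tau k|-1)_+^2}{k}\Big)\le\exp\Big(1-\frac{(i-\tau k)^2}{2k}\Big),\qquad\sum_id_k(i)^2\le C\sqrt k. \tag{5.2.1}$$

The rule first draws $k$ with probability $\pi_k=(2^\lambda-1)k^{-\lambda}$. For each coordinate $j$ it then draws independent fair signs $\epsilon_1,\dots,\epsilon_k$ and takes one observation at each of the points $x+c\epsilon_i\Delta_j$. Let $\eta_1,\dots,\eta_k$ be these signs, listed in increasing order of the observations. With $\mathrm i=\sqrt{-1}$, put

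$$W_k=k^{-s}\operatorname{Im}\prod_{i=1}^k\big(1+\mathrm i\,k^{s-1}d_k(i)\eta_i\big),\qquad Y^{(j)}=W_k/\pi_k .$$

By (5.2.1),

$$|W_k|\le k^{-s}\exp\big(Ck^{2s-3/2}\big)\le Ck^{-s}. \tag{5.2.2}$$

We have $N=qk$, so $\mathbf EN^r<\infty$. For finite $p$,

$$\mathbf E|Y^{(j)}|^p\le C\sum_kk^{\lambda(p-1)-sp}<\infty.$$

For $p=\infty$ we have $\lambda<s$, and $Y$ is bounded. For $c=0$ the $\eta_i$ are independent fair signs, so $\mathbf E_0Y=0$. We have thus defined a rule of class $(p,r)$, and $M^{(j)}=\sum_k\mathbf EW_k$.

To compute this sum, fix $j$ and let $x$ range over a ball. Let $F_\pm$ and $f_\pm$ be the distribution functions and densities at $x\pm c\Delta_j$, and put $G=(F_++F_-)/2$. In this section let $U_i=G(Z_i)$. The pairs $(U_i,\epsilon_i)$ are independent and identically distributed, $U_i$ is uniform, and

$$m(u):=\mathbf E(\epsilon_i\mid U_i=u)=\frac{f_+-f_-}{f_++f_-}\big(G^{-1}(u)\big).$$

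Let $\varrho_i$ be the rank of $U_i$ among $U_1,\dots,U_k$. Put

$$I_k=\mathbf E\big[m(U_1)1\{\varrho_1\le\tau k\}\big],\qquad I_1=0.$$

(5.3) **Lemma.** *Uniformly in $k$, in $c\in[0,1]$ and in $x$ in the ball,*

$$|\mathbf EW_k-(I_k-I_{k/2})|\le Cc^3k^{2s-3/2}.$$

Proof. Given $U_1,\dots,U_k$, the $\eta_i$ are independent with means $m(U_{(i)})$, where $U_{(i)}$ are the order statistics. Hence

$$\mathbf EW_k=k^{-s}\,\mathbf E\operatorname{Im}\prod_i(1+\mathrm i\alpha_i),\qquad\alpha_i=k^{s-1}d_k(i)m(U_{(i)}).$$

Here $\sum\alpha_i^2\le C$. Apply Taylor's formula to $t\mapsto\prod(1+\mathrm it\alpha_i)$ on $[0,1]$. The terms of degrees zero and two are real, and every product of a subset of the factors has modulus at most $C$. Therefore

$$\Big|\operatorname{Im}\prod_i(1+\mathrm i\alpha_i)-\sum_i\alpha_i\Big|\le C\sum_{i_1<i_2<i_3}|\alpha_{i_1}\alpha_{i_2}\alpha_{i_3}|. \tag{5.3.1}$$

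By exchangeability and the definition of $d_k$,

$$k^{-s}\,\mathbf E\sum_i\alpha_i=\mathbf E[m(U_1)d_k(\varrho_1)]=I_k-I_{k/2}. \tag{5.3.2}$$

For $k=2$ this finishes the proof. For $k\ge4$, the expectation of the sum on the right of (5.3.1) is at most

$$k^{3s}\,\mathbf E\prod_{l=1}^3|m(U_l)d_k(\varrho_l)|. \tag{5.3.3}$$

Given $U_1,U_2,U_3$, the variable $\varrho_l-kU_l$ differs by at most $3$ from a centred binomial variable with $k-3$ trials. Distinguish whether or not the latter exceeds $k|U_l-\tau|/2$ in modulus. Hoeffding's inequality and (5.2.1) then give

$$\mathbf E\big(|d_k(\varrho_l)|^3\mid U_1,U_2,U_3\big)\le Ce^{-3\gamma k(U_l-\tau)^2}.$$

By the conditional Hölder inequality, (5.3.3) is at most

$$Ck^{3s}\Big(\int_0^1|m(u)|e^{-\gamma k(u-\tau)^2}du\Big)^3. \tag{5.3.4}$$

For $\tau/2\le u\le(1+\tau)/2$, the point $G^{-1}(u)$ stays in a fixed compact set. There $f$ is bounded below and $Df$ is bounded, so $|m(u)|\le Cc$. Moreover, by regularity,

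$$\int_0^1|m|\,du=\tfrac12\int|f_+-f_-|\,dy\le Cc .$$

The integral in (5.3.4) is therefore at most $Cck^{-1/2}$. Multiplying (5.3.4) by $k^{-s}$ proves the lemma. ∎

(5.4) Proof of Theorem (5.1). By the law of large numbers, $I_k\to\int_0^\tau m\,du$. Since $s<3/4$, we can sum the estimates of Lemma (5.3) and obtain

$$M^{(j)}(x,c)=\tfrac12\big[F(x+c\Delta_j,y_c)-F(x-c\Delta_j,y_c)\big]+O(c^3),\qquad y_c=G^{-1}(\tau).$$

By the implicit function theorem, $y_c$ is smooth in $(x,c)$. It is even in $c$, so $y_c=Q(x)+O(c^2)$. Thus

$$M^{(j)}(x,c)=c\,(D^{(j)}F)(x,Q(x))+O(c^3).$$

Differentiating $F(x,Q(x))=\tau$ now gives (5.1.1). ∎

(5.5) Note. For $p=\infty$ the output can be made to consist of signs, as in (1.2). If $|Y^{(j)}|\le C$, replace $Y^{(j)}$ by a random sign with mean $Y^{(j)}/C$. This only divides $M$ by $C$.

One may also take $s=\lambda=3/4$. Then $Y$ is still bounded, and $P(N>n)=O(n^{-3/4})$. The proof of Lemma (5.3) bounds the error at level $k$ by $Cc^3$. By (5.2.1), (5.2.2) and (5.3.2), this error is also at most $Ck^{-1/2}$. Summing the smaller of the two bounds gives (5.1.1) with remainder $O(c^3\log(2/c))$. So the tail $n^{-3/4}$ is attained with the same mean field, although by Theorem (4.1) no rule of class $(\infty,3/4)$ has that mean field for all regular families.

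**6. Convergence and cycling.** Assumption (2.3) is in force. We write

$$X_{n+1}-X_n=a_n\frac{M(X_n,c_n)}{c_n}+\zeta_n .$$

The $\zeta_n$ have conditional mean zero. While $X_n$ lies in a fixed ball, the conditional second moments of $\zeta_n$ and of $X_{n+1}-X_n$ are at most $Ca_n^2/c_n^2$.

(6.1) **Theorem.** *Use the rule of Theorem* (5.1) *with any regular family, and let* (2.3.2) *hold. Then, almost surely on $\{\sup\|X_n\|<\infty\}$, the sequence $Q(X_n)$ converges and $DQ(X_n)\to0$.*

Proof. Let $K$ be a closed ball about $X_1$ with integer radius, and let $\nu$ be the first exit time from $K$. Let $\tilde Q\ge0$ have bounded second derivatives and differ from $Q$ by a constant near $K$. On $\{n<\nu\}$, Taylor's formula and (5.1.1) give

$$\mathbf E\big(\tilde Q(X_{n+1})\mid X_1,\dots,X_n\big)\le\tilde Q(X_n)-\gamma a_n\|DQ(X_n)\|^2+C\big(a_nc_n^4+a_n^2/c_n^2\big).$$

The last terms are summable. By the almost-supermartingale theorem [18], $\tilde Q(X_{\min(n,\nu)})$ converges and

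$$\sum_{n<\nu}a_n\|DQ(X_n)\|^2<\infty \tag{6.1.1}$$

almost surely.

The series $\sum_{n<\nu}\zeta_n$ also converges, since its partial sums form a martingale bounded in $L^2$. On $\{\nu=\infty\}$ we therefore have, uniformly in $l>n$,

$$\|X_l-X_n\|\le C\sum_{n\le i<l}a_i+o(1).$$

Suppose that $\|DQ(X_n)\|>2\eta>0$ for arbitrarily large $n$. There is then an $h>0$ such that, for all large such $n$, we have $\|DQ(X_l)\|>\eta$ whenever $l\ge n$ and $\sum_{n\le i<l}a_i\le h$. These indices $l$ contribute at least $h\eta^2$ to (6.1.1), which is impossible. Taking the union over the radii completes the proof. ∎

(6.2) Note. Ranks suffice for the classical Kiefer–Wolfowitz rate at bounded expected cost per step. Use the rule of Theorem (5.1) with $p=2$ and $r=1$. Start in a compact convex set $K$ and project each new point onto $K$. Suppose that, for some $\Theta\in K$ and $\mu>0$,

$$f(x,Q(x))\,\langle DQ(x),x-\Theta\rangle\ge\mu\|x-\Theta\|^2\qquad(x\in K).$$

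Take $a_n=a/n$ with $a\mu>2/3$, and $c_n=n^{-1/6}$. Projection does not increase the distance from $\Theta$. By (5.1.1), the numbers $e_n=\mathbf E\|X_n-\Theta\|^2$ therefore satisfy

$$e_{n+1}\le(1-2\mu a_n)e_n+Ca_nc_n^2\sqrt{e_n}+Ca_n^2/c_n^2\le(1-a\mu/n)e_n+Cn^{-5/3}.$$

Induction gives $e_n=O(n^{-2/3})$. The expected number of observations is proportional to $n$.

For the opposite case let $q\ge2$. Let $\Gamma$ be the unit circle in the plane of the first two coordinates, $d(x)$ the distance from $\Gamma$, and $\vartheta$ the polar angle in that plane.

(6.3) **Theorem.** *Let a rule be sensitive and of class $(p,r)$ with $r(1-1/p)\ge3/4$. There is a regular family, with density arbitrarily close in ratio to the standard normal density, having the following properties.*

(i) *The only stationary point of $Q$ is its minimum at the origin, and $\|b\|$ is bounded away from zero on $\{d\le1/2\}$.*

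(ii) *For every $\eta>0$ there is $\delta>0$ with the following property. If $X_1\in\Gamma$, $\sup c_n\le\delta$ and $\sum a_n^2/c_n^2\le\delta$, then with probability at least $1-\eta$ the sequence $X_n$ stays in $\{d\le1/2\}$ and goes round the circle infinitely often.*

Proof. Put $V=d^2/2$, which is smooth on $\{d<1\}$. Choose a smooth field $v$ with compact support such that

$$v=-DV+(-x^{(2)},x^{(1)},0,\dots,0)\qquad\text{on }\{d\le1/2\}.$$

On this set $\langle v,DV\rangle=-d^2$ and $\langle v,D\vartheta\rangle=1$. Apply Theorem (4.1) with this $v$, with $R=\|x\|^2/(1+\|x\|^2)$, and with small $\varepsilon$. This gives (i).

By Theorem (3.1)(i), there is $\gamma>0$ such that, for all sufficiently small $c$,

$$\langle M(x,c),DV(x)\rangle\le0\qquad\text{if }1/8\le d(x)\le1/2, \tag{6.3.1}$$

$$\langle M(x,c),D\vartheta(x)\rangle\ge\gamma c\qquad\text{if }d(x)\le1/2. \tag{6.3.2}$$

Let $\nu$ be the first $n$ with $d(X_n)>1/2$. For $0<\kappa\le1/64$, consider the event on which all partial sums of the three series

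$$\sum_{n<\nu}\|X_{n+1}-X_n\|^2,\qquad\sum_{n<\nu}\langle DV(X_n),\zeta_n\rangle,\qquad\sum_{n<\nu}\langle D\vartheta(X_n),\zeta_n\rangle$$

have modulus at most $\kappa$. By the inequalities of Markov and Doob, its probability is at least $1-C\delta/\kappa^2$.

On this event every step before $\nu$ has length at most $1/8$. The corresponding segments lie in $\{d\le5/8\}$, where $V$ and the local branches of $\vartheta$ have bounded second derivatives.

Suppose that $\nu<\infty$. Let $j$ be the last index before $\nu$ with $d(X_j)\le1/8$. Then $d(X_{j+1})\le1/4$, and (6.3.1) applies for $j<n<\nu$. Summing Taylor's formula over these $n$ gives

$$\tfrac18<V(X_\nu)\le\tfrac1{32}+C\kappa .$$

This is false for small $\kappa$. Fix such a $\kappa$. Then $\nu=\infty$ on our event. In the same way, (6.3.2) shows that the angle accumulated up to time $n$ is at least $\gamma\sum_{i<n}a_i-C\kappa$, which tends to infinity. It remains to take $\delta$ small enough. ∎

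(6.4) Proof of Theorem (1.4). If $r(1-1/p)<3/4$, the rule of Theorem (5.1) is sensitive, and it is convergent by Theorem (6.1).

If $r(1-1/p)\ge3/4$, apply Theorem (6.3) to any sensitive rule of the class. Take $a_n=(n+n_0)^{-1}$ and $c_n=(n+n_0)^{-1/6}$ with $n_0$ large. These gains satisfy (2.3.1) and (2.3.2). With positive probability the path is bounded and $b(X_n)$ stays away from zero. The rule is therefore not convergent. ∎

**7. Concluding remarks.** (7.1) Procedures outside the theorem. The negative results concern a fixed rule applied to fresh observations. They do not apply to samples that grow with $n$, as in [11], or to procedures that carry a threshold from one step to the next, as in [10]. The restriction to ranks is also essential. With numerical values one can minimize the mean of a bounded increasing function of the observation, using a fixed number of observations per step.

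(7.2) The role of continuity. A slow tail for the number of observations is known to be the price of simulating a non-smooth function from coin tosses; see Ş. Nacu and Y. Peres [16]. Theorem (3.1) is a statement of this kind for ranks. A rule that follows the quantile $Q$ needs a score with a jump at $\tau$, and the moment condition forbids jumps. By Lemma (4.2), a non-constant score without jumps allows every mean field to be imitated.

(7.3) Open questions. We have not treated rules whose response to a shift is of higher order in $c$. Nor have we treated sequences of different rules with common moment bounds, since the family in Theorem (4.1) depends on the rule. Finally, Theorem (6.1) concerns bounded paths. It would be useful to have conditions for boundedness that, like the rule itself, are unchanged by increasing transformations of the observations.
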